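# Exact Fuzzy Bayesian Inference: How Set Shape Controls Rule Explosion

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Bayesian update multiplies the rule counts of a fuzzy prior and a fuzzy likelihood. We ask how many of these product rules an exact posterior needs. We answer the question for a scalar parameter and for every continuous, piecewise-analytic if-part shape that vanishes at infinity. Suppose that $n$ fuzzy systems with $m$ rules each combine, and that the posterior's if-part sets and weights do not depend on the systems' centroids. Then the worst-case rule count is linear in $n$ for rational shapes, quadratic for the other piecewise-rational shapes, and exactly $m^n$ for all remaining shapes. The last class contains the Gaussian, sinc, Laplace, and hyperbolic-tangent sets. Retuning does not remove their explosion: Any fixed finite-parameter family of piecewise-analytic rules still needs at least $m^{n/5}$ rules in the worst case for large $n$. Cauchy sets instead obey an exact conjugacy law in which rule counts add. An $m_1$-rule Cauchy prior and an $m_2$-rule Cauchy likelihood give a Cauchy posterior with $m_1+m_2-1$ rules and affine centroids. The count stays additive under iteration and is generically optimal. Constant centroids also give linear growth if they may be negative and if each if-part joins two Cauchy sets.**

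## I. Rule Explosion and the Shape of Fuzzy Sets

The shape of the if-part sets decides whether exact fuzzy Bayesian inference suffers rule explosion. Osoba, Mitaim, and Kosko [8] showed that an $m_1$-rule prior and an $m_2$-rule likelihood give a fuzzy posterior with $m_1m_2$ product rules. They asked how to reduce the exponential growth that results from iteration. They also derived learning laws for six set shapes and found that all six approximate priors well. Their product formula treats the six shapes alike. We ask which shapes *need* the product rules.

A small example shows that some do not. The unnormalized prior and likelihood

$$H(\theta)=\frac{\theta^2+4}{\theta^2-2\theta+2},\qquad G(\theta)=\frac{\theta^2+6}{\theta^2+2\theta+2} \tag{1}$$

are fuzzy systems with two Cauchy rules each. The product formula gives four rules whose if-part sets are no longer Cauchy. But three Cauchy rules give $HG$ exactly:

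Rule 1: If $\Theta$ is *near* $-\frac75$ then $HG$ is *about* $1+\frac{35}{48}(14+5\theta)$

Rule 2: If $\Theta$ is *roughly* $0$ then $HG$ is *about* $1$

Rule 3: If $\Theta$ is *near* $\frac75$ then $HG$ is *about* $1+\frac{35}{48}(14-5\theta)$

The dispersions are $\frac15,\sqrt2,\frac15$ and the weights are $24,1,24$. The saving grows with each update. A 15-rule Cauchy prior and nine 15-rule Cauchy likelihoods generate more than $5\times10^{11}$ product rules. Corollary 3.1 below replaces them with 141 rules and makes no error.

The closest earlier work is [9]. It shows that conjugate and semi-conjugate if-part sets keep the product sets in a simple parametric form. Gaussian sets are closed under products in this way and Cauchy sets are not. We find the opposite ranking when we count rules. Comparisons of set shapes in [5] concern approximation error. Mixture-reduction methods such as [10] limit the number of components but change the posterior.

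The closest lower bound is due to Usami *et al.* [14]. They show that a sum of $n$ logistic functions of $n$ separate inputs needs exactly $2^n$ terms as one softmax readout. Such a readout is a Gaussian fuzzy system with equal dispersions. Their proof uses the convex geometry of the exponents. Theorem 2 below has a smaller exponent. But it needs only one input, applies to every piecewise-analytic shape that is not piecewise rational, and lets the new rules come from an unrelated finite-parameter family.

Section II defines the rule count. Section III sorts the shapes into three growth classes. Section IV shows that retuning does not rescue the exponential class. Section V presents the Cauchy conjugacy law and its limits. All results concern exact representation for a scalar parameter. The Appendix gives the proofs.

## II. Iterated Fuzzy Posteriors and Their Rule Rank

### A. SAM Factors and Set Shapes

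The parameter $\theta$ lies in a compact interval $\mathcal D$ of positive length. A standard additive model (SAM) [3] with $m$ rules has the output

$$G(\theta)=\frac{\sum_{j=1}^m w_ja_j(\theta)c_j}{\sum_{j=1}^m w_ja_j(\theta)}=\sum_{j=1}^m p_j(\theta)c_j. \tag{2}$$

The weights $w_j>0$ absorb the then-part volumes. We require that the denominator be positive on $\mathcal D$. The centroids $c_j$ are real constants unless we call them *affine*. An affine centroid is a real polynomial in $\theta$ of degree at most one, as in a Takagi–Sugeno system [13].

A *shape* is a continuous function $a:\mathbb R\to\mathbb R$ with $a(0)=1$ that vanishes at $\pm\infty$ and is real analytic outside a finite set. A *set of shape $a$* has the form $a((\theta-\mu)/d)$ with location $\mu$ and dispersion $d>0$. The shape is *rational* if it is one ratio of polynomials on all of $\mathbb R$. It is *piecewise rational* if it is rational on each of finitely many intervals that cover $\mathbb R$.

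A prior and $n-1$ likelihoods give $n$ SAM *factors* $G_1,\dots,G_n$. Factor $i$ has sets $a_{ij}$, coefficients $p_{ij}$, and constant centroids $c_{ij}$. Let $\mathcal C$ be the set of centroid vectors $c=(c_{ij})$ that make every factor positive on $\mathcal D$. It is open and contains the vector of all ones. The posterior is

$$F_c(\theta)=\frac{\Phi_c(\theta)}{Z(c)},\qquad \Phi_c=\prod_{i=1}^nG_i,\qquad Z(c)=\int_{\mathcal D}\Phi_c\,d\theta. \tag{3}$$

Each factor may have its own sets. This occurs when a learning law tunes a new likelihood for each observation.

### B. Counting Rules

Any lower bound must restrict the posterior's if-part sets. Watkins [15] showed that two rules represent any bounded function if we build that function into the sets. We study two restrictions. The first allows arbitrary sets but does not let them depend on $c$. The product rules of [8] obey this restriction. The second allows any dependence on $c$ but draws the rules from a finite-parameter family. Section IV treats that case.

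Define the *rule rank* of the factors as the dimension on $\mathcal D$

$$R=\dim\operatorname{span}\{a_{1j_1}a_{2j_2}\cdots a_{nj_n}\}. \tag{4}$$

**Proposition 1:** The rule rank is the least number of rules in a SAM that represents every $F_c$, $c\in\mathcal C$, by changing only its constant centroids.

Let $R_a(n,m)$ be the largest rule rank of $n$ factors that each have $m$ sets of shape $a$. Then $R_a(n,m)\le m^n$. Call the factors *free* if their sets are analytic and their $m^n$ products are linearly independent on some open subinterval of $\mathcal D$.

## III. The Rule Growth Theorem

The next theorem shows that only three growth rates occur.

**Theorem 1:** *Rule Growth Theorem.* Let $a$ be a shape and let $m\ge2$.

(a) Suppose that $a=A/B$ is rational and in lowest terms. Put $\delta=(m-1)\deg B+\deg A$. Then

$$(n-\lceil\log_2\delta\rceil)\,\delta\ \le\ R_a(n,m)\ \le\ n\delta+1. \tag{5}$$

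(b) Suppose that $a$ is piecewise rational but not rational. Then there is a constant $C_a$ such that

$$n^2/4\ \le\ R_a(n,m)\ \le\ C_am^2n^2. \tag{6}$$

(c) Suppose that $a$ is not piecewise rational. Then free factors exist for every $n$ and so

$$R_a(n,m)=m^n. \tag{7}$$

The factors are free for almost all locations and dispersions if $a$ is also analytic on $\mathbb R$.

The denominator of a rational shape is nonconstant and has no real root. So $\delta\ge2(m-1)$. Equality holds only for a Cauchy bell curve up to location and scale. Hence Cauchy sets have the slowest worst-case growth of all shapes. Table I applies the theorem to the six shapes in [8]. Its exact Cauchy entry comes from Corollary 3.1.

TABLE I. WORST-CASE RULE RANK FOR FIXED $m\ge2$ AND $n\ge3$

| Shape | $a(u)$ | $R_a(n,m)$ |
|---|---|---|
| Cauchy | $1/(1+u^2)$ | $2n(m-1)+1$ |
| Triangle | $\max(0,1-\lvert u\rvert)$ | of order $n^2$ |
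| Gaussian | $e^{-u^2}$ | $m^n$ |
| Sinc | $\sin(u)/u$ | $m^n$ |
| Laplace | $e^{-\lvert u\rvert}$ | $m^n$ |
| Hyperbolic tangent | $1+\tanh(-u^2)$ | $m^n$ |

The proof of (c) makes each new set much narrower than the old ones. The span of the old products then looks like a space of polynomials at the scale of the new set. So a linear relation that persisted at all small scales would force the shape to be a ratio of polynomials.

## IV. Retuned Posterior Rules

A user might try to evade (7) by tuning new rules for each posterior. The new rules might also have a different shape.

A *$\nu$-parameter rule family* assigns a weighted if-part function $\alpha(\theta;\lambda)$ and a centroid $\gamma(\theta;\lambda)$ to each $\lambda$ in an open set $\Lambda\subset\mathbb R^\nu$. We require for each $\lambda$ that both functions be jointly analytic near $(\theta,\lambda)$ for all but finitely many $\theta$. Then $M$ rules from the family *represent* $F_c$ if

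$$F_c(\theta)=\frac{\sum_{l=1}^M\alpha(\theta;\lambda_l)\gamma(\theta;\lambda_l)}{\sum_{l=1}^M\alpha(\theta;\lambda_l)} \tag{8}$$

on $\mathcal D$ and the denominator has no zero there. The parameters $\lambda_l$ may depend on the factors in any way.

The set $\Lambda$ need not be connected. So one family can hold all six shapes, products of boundedly many sets, weights of either sign, and polynomial centroids of bounded degree.

**Theorem 2:** *Retuning does not remove rule explosion.* Fix $n$ free factors with $m\ge2$ rules each and fix a $\nu$-parameter rule family. Let $s\ge0$ be an integer with $2s+1\le n$. Then for almost every $c\in\mathcal C$ each representation (8) has

$$M\ \ge\ \frac{\binom{n}{2s+1}(m-1)^{s+1}}{2(s+1)\binom ns\binom{n+\nu}{\nu}}. \tag{9}$$

So $M\ge m^{n/5}$ once $n$ exceeds a threshold that depends only on $\nu$.

The proof adapts the partial-derivative method of Nisan and Wigderson [7]. That method bounds the number of terms in a sum. It does not apply directly to the ratio (8). We clear the denominator with the classical Padé approximant of the exponential function [1].

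## V. Cauchy Conjugacy

### A. Rule Counts That Add

A Cauchy set has the form $d^2/q$ where

$$q(\theta)=(\theta-\mu)^2+d^2=(\theta-z)(\theta-\bar z). \tag{10}$$

We call $z=\mu+\mathrm i d$ its *node*. An $m$-rule Cauchy SAM with affine centroids is thus a ratio $P/Q$ with $Q>0$ on $\mathbb R$, $\deg Q=2m-2$, and $\deg P\le2m-1$. The next theorem gives the converse.

**Theorem 3:** *Cauchy Representation Theorem.* Let the real polynomial $Q$ have degree $2k$ and be positive on $\mathbb R$.

(a) There are $k+1$ Cauchy sets with positive weights that represent every real $P/Q$ with $\deg P\le2k+1$ through a choice of affine centroids.

(b) There are $2k+1$ if-part sets with positive weights that represent every real $P/Q$ with $\deg P\le2k$ through a choice of constant centroids. Each of these sets is a product of two Cauchy sets.

The sets and weights depend only on $Q$ in both cases.

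The main step finds distinct nodes and a constant $\tau>0$ such that

$$\sum_{j=0}^k\frac{d_j}{q_j}=\frac{\tau Q}{q_0q_1\cdots q_k}. \tag{11}$$

This identity is known in another form. It is the half-plane version of Heins's theorem that a finite Blaschke product can have prescribed critical points [2]. Semmler and Wegert [11] relate that theorem to moment problems. The Appendix derives (11) from Nesterov's log-determinant description of positive polynomials [6]. That derivation finds the sets with one convex program and the roots of one polynomial. Our contribution here is the use of (11) to build rules.

**Corollary 3.1:** *Additive conjugacy.* Let factor $i$ have $m_i$ Cauchy rules and put $k=\sum_{i=1}^n(m_i-1)$.

(a) Every posterior $F_c$ is a Cauchy SAM with $k+1$ rules and affine centroids. Suppose also that the sets within each factor are distinct. Then for almost every $c$ no such SAM has fewer rules, even after retuning.

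(b) Every posterior $F_c$ is a SAM with $2k+1$ rules, constant centroids, and two Cauchy sets in each if-part. Its sets and weights do not depend on $c$. Suppose also that $n\ge3$ and all $m_i\ge2$. Then $R=2k+1$ for almost all locations and dispersions and so the count is optimal in the sense of Proposition 1.

The product formula joins $n$ sets in each if-part. Part (b) shows that two always suffice. The update also works sequentially because each posterior is again a ratio $P/Q$ with $Q>0$.

Theorems 1–3 together give a dichotomy for smooth bell curves that allows full retuning.

**Corollary 3.2:** Let the shape $a$ be positive and analytic on $\mathbb R$. Consider $n$ factors with $m\ge2$ sets of shape $a$ each. If $a$ is rational then $n\delta/2+1$ Cauchy rules with affine centroids represent each posterior. Otherwise every fixed finite-parameter rule family needs at least $m^{n/5}$ rules for some posterior for all large $n$.

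### B. Limits of Cauchy Conjugacy

Corollary 3.1 uses either affine centroids or paired sets. Its constant centroids may also be negative. The last theorem shows that we cannot drop these features.

**Theorem 4:** (a) The functions $H$ and $G$ in (1) are two-rule Cauchy SAMs with positive constant centroids. No Cauchy SAM with constant centroids equals their posterior, whatever its number of rules.

(b) Let all $n$ factors equal one nonconstant positive Cauchy SAM. Suppose that an $M$-rule SAM represents the posterior with nonnegative constant centroids and at most two Cauchy sets in each if-part. Then $M$ grows at least exponentially in $n$.

## VI. Conclusion

Set shapes that approximate equally well can differ sharply under exact Bayesian updating. Rational shapes give linear worst-case rule rank. The other piecewise-rational shapes give quadratic rank. All remaining piecewise-analytic shapes give exponential growth even if a finite-parameter family retunes the posterior. Cauchy sets remove the explosion with no approximation error if the rules may use affine centroids or paired sets.

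We do not claim that the exponent $1/5$ in Theorem 2 is sharp. The lower bounds do not apply to approximate posteriors, and we have not studied the numerical conditioning of the Cauchy rules. It remains open whether a similar conjugacy law holds for vector parameters.

## Appendix: Proofs of Theorems

We recall each result in brief before its proof. Let $\mathcal P_k$ denote the real polynomials of degree at most $k$. The product $XY$ of two function spaces is the span of the products of their elements.

**Proposition 1:** The rule rank is the least rule count when only the constant centroids depend on $c$.

**Proof:** Let $W$ be the span of the products $\prod_ip_{ij_i}$. It has dimension $R$ and contains the constant 1. These products are the coefficients of $\Phi_c$ as a polynomial in $c$. So the posteriors span $W$ because $\mathcal C$ is open. The outputs of an $M$-rule SAM with fixed sets and weights lie in a space of dimension at most $M$. Hence $M\ge R$.

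Conversely take a basis $1,f_2,\dots,f_R$ of $W$. Shift and scale the $f_j$ so that they are positive and their sum is less than 1. Put $f_1=1-\sum_{j\ge2}f_j$. Then $f_1,\dots,f_R$ are fuzzy sets that sum to 1 and span $W$. Use them with unit weights. Q.E.D.

**Lemma 1:** Let $X$ be an $N$-dimensional space of analytic functions on an open interval $I$. Let $Y$ be a finite-dimensional space of continuous functions on a compact interval $J$. Then there is a map $\psi(\theta)=(\theta-\theta_0)/\epsilon$ with $\epsilon>0$ and $\psi^{-1}(J)\subset I$ such that

$$\dim X\,(Y\circ\psi)\ \ge\ \dim\mathcal P_{N-1}Y. \tag{12}$$

The left side refers to functions on $\psi^{-1}(J)$.

**Proof:** The Wronskian of independent analytic functions is nonzero at some $\theta_0\in I$. So $X$ has a basis with $f_l(\theta)=(\theta-\theta_0)^l+O(|\theta-\theta_0|^N)$ for $0\le l<N$. Then $\epsilon^{-l}f_l(\theta_0+\epsilon v)y(v)\to v^ly(v)$ uniformly on $J$ for each $y\in Y$ as $\epsilon\to0$. A finite independent set stays independent under small uniform perturbations. Q.E.D.

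We also use a standard remark. Suppose that $a$ is analytic on $\mathbb R$ and that one choice of sets gives dimension at least $r$ in (4). Then some $r\times r$ determinant of values of the products is nonzero. It is analytic in the locations and dispersions. So almost every choice of sets gives dimension at least $r$.

**Theorem 1:** The bounds (5), (6), and (7) hold for the three respective classes of shapes.

**Proof of (a):** Write the sets of one factor as $A_j/B_j$. Clearing denominators turns them into the polynomials $T_j=A_j\prod_{l\ne j}B_l$ of degree $\delta$. Products over $n$ factors lie in $\mathcal P_{n\delta}$. This gives the upper bound.

Now choose $m$ translates of $a$ such that no two of the polynomials $A_j,B_l$ share a complex root. Let $Y$ be their span. A root of $B_l$ is not a root of $T_l$. Any other common root of the $T_j$ would be a root of both $A_1$ and $A_2$. So the $T_j$ have no common root. Their span thus contains coprime polynomials $f$ and $g$ of degree $\delta$.

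The polynomial solutions of $fu+gv=0$ are $(u,v)=(gh,-fh)$. Hence

$$\dim\mathcal P_{N-1}Y\ \ge\ \dim(f\mathcal P_{N-1}+g\mathcal P_{N-1})=N+\min(N,\delta). \tag{13}$$

Lemma 1 shows that one more factor can raise the dimension from $N$ to at least $N+\min(N,\delta)$. Start from $N=1$. The dimension reaches $\delta$ within $\lceil\log_2\delta\rceil$ steps and then gains at least $\delta$ at each step. The remark extends this bound to almost all choices of sets. These include choices in which all sets are wide and positive on $\mathcal D$. Such sets define valid factors.

**Proof of (b):** Let $a$ have $\kappa$ breakpoints. Let $e$ bound the numerator and denominator degrees of its pieces. The $nm$ sets cut $\mathcal D$ into at most $\kappa nm+1$ intervals. Clearing denominators bounds the dimension on each interval by $enm+1$. This gives the upper bound.

The range of $a$ contains $(0,1]$. So $a$ is rational, positive, and nonconstant on some interval. Two wide translates then give sets $b$ and $b'$ that are rational, positive, and not proportional on $\mathcal D$. Put $l=\lfloor n/2\rfloor$ and $h=n-l$. The shape has a breakpoint where its rational formula changes. So we can choose wide sets $e_1,\dots,e_h$ that each change formula at just one point of $\mathcal D$, with these points $t_1,\dots,t_h$ distinct and interior.

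Put $b$ and $b'$ in each of the first $l$ factors. Put $b$ and $e_i$ in factor $l+i$. Fill the remaining rules with copies of $b$. A large weight on $b$ makes each denominator positive. The product space contains the $(l+1)$-dimensional space of rational functions

$$X=b^h\operatorname{span}\{b^j(b')^{l-j}:0\le j\le l\}$$

as well as each space $Xe_i/b$.

Suppose that $f_0+\sum_if_ie_i/b=0$ with all $f_i\in X$. Subtract the rational identities that hold on the two sides of $t_i$. This gives $f_i(e_i^+-e_i^-)=0$ for the two distinct formulas $e_i^\pm$ of $e_i$. So $f_i=0$ for $i\ge1$ and then $f_0=0$. Hence $R\ge(l+1)(h+1)\ge n^2/4$.

**Proof of (c):** The shape is analytic and not rational on some open interval. The identity theorem shows that it is not rational on any compact subinterval $J$ of positive length. Fix such a $J$ and put $Y=\operatorname{span}\{1,a\}$. Then $\dim\mathcal P_{N-1}Y=2N$ for all $N$.

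Lemma 1 therefore gives the following step. For any nonzero finite-dimensional space $X$ of analytic functions on $I$ there is a set $b$ of shape $a$ and a smaller open interval on which $b$ is analytic and

$$\dim(X+bX)=2\dim X. \tag{14}$$

Shrinking the interval does not change the dimension of a space of analytic functions.

Let $W$ be the product space of the factors built so far. Start with the constants. Choose a wide set $b_1$ that is positive on $\mathcal D$ and shrink $I$ until $b_1$ is analytic there. Choose $b_j$ for $j=2,\dots,m$ by applying (14) to $X=W+b_1W+\dots+b_{j-1}W$. Then the sum $b_1W+\dots+b_mW$ is direct and has dimension $m\dim W$. A large weight on $b_1$ gives a valid factor. Repeating this $n$ times gives free factors. The remark gives the last claim. Q.E.D.

**Theorem 2:** Free factors force the bound (9) for almost every $c\in\mathcal C$.

**Proof:** Let $I$ be an interval on which the factors are free. Suppose that the set of $c$ with an $M$-rule representation is not a null set. It suffices to show that $M$ obeys (9). Write $N$ and $D$ for the numerator and denominator in (8).

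*Step 1: We can choose the rules analytically in $c$ near some point.* Each representation has an open interval $I'\subset I$ and an open parameter box $K\subset\Lambda^M$ around it such that the rule functions are analytic and $D\ne0$ on $I'\times K$. We can take all endpoints rational. There are countably many such pairs. So for one pair the set

$$S=\{(c,\lambda)\in\mathcal C\times K:\ Z(c)N(\theta;\lambda)=\Phi_c(\theta)D(\theta;\lambda)\ \text{for all }\theta\in I'\} \tag{15}$$

has a non-null projection to $\mathcal C$.

The set $S$ is the common zero set of a family of analytic functions. Any such set is a countable union of analytic manifolds. To see this work on a connected analytic manifold. Either all the functions vanish identically or one function $f$ does not. In the second case each zero of $f$ has finite order. So it lies in local coordinates on one of the countably many hypersurfaces $\{\partial^\beta f=0,\ \nabla\partial^\beta f\ne0\}$. Restrict to these hypersurfaces and use induction on the dimension.

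One of the manifolds in $S$ thus has a non-null projection. Sard's theorem [4] states that the critical values of a smooth map form a null set. So the projection is a submersion at some point $(c^0,\lambda^0)$. The implicit function theorem gives an analytic map $\lambda(c)$ near $c^0$ with $\lambda(c^0)=\lambda^0$ and $(c,\lambda(c))\in S$.

*Step 2: The Taylor coefficients span a small space.* Put $c=c^0+\xi$ and $r_{ij}=p_{ij}/G_i^0$, where $G_i^0$ is factor $i$ at $c^0$. Substitute $\lambda(c)$ into $N$ and $D$. Put $\hat N=ZN/\Phi_{c^0}$. Then on $I'$

$$\hat N=D\prod_{i=1}^n\Big(1+\sum_j\xi_{ij}r_{ij}\Big). \tag{16}$$

Let $U$ be the span of the functions $\partial_\lambda^\beta\alpha(\cdot\,;\lambda_l^0)$ and $\partial_\lambda^\beta(\alpha\gamma)(\cdot\,;\lambda_l^0)/\Phi_{c^0}$ for $|\beta|\le n$ and $l\le M$. Neither $\lambda(c)$ nor $Z(c)$ depends on $\theta$. So the chain rule places in $U$ every $\xi$-coefficient of $\hat N$ and $D$ of order at most $n$. Also

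$$\dim U\le2M\binom{n+\nu}{\nu}. \tag{17}$$

We have $\sum_jc^0_{ij}r_{ij}=1$. So after relabeling the functions $1,r_{i1},\dots,r_{i,m-1}$ span the same space as $r_{i1},\dots,r_{im}$. A *monomial* is a product that takes one function from the first list for each $i$. Its degree is the number of choices other than 1. Freeness makes the monomials independent on $I'$. There are $\binom nl(m-1)^l$ monomials of degree $l$. Let $W_s$ be the span of those of degree at most $s$.

*Step 3: A Padé approximant clears the denominator.* Put $h=2s+1$. Repeated integration by parts gives polynomials $A,B\in\mathcal P_s$ with

$$A(t)e^t-B(t)=\frac{t^h}{(s!)^2}\int_0^1u^s(1-u)^se^{tu}\,du=\frac{t^h}{h!}+O(t^{h+1}). \tag{18}$$

Fix a monomial $r_1\cdots r_h$ of degree $h$. Its terms come from distinct factors. Call their variables $\eta_1,\dots,\eta_h$ and set the other $\xi_{ij}$ to zero. Work with Taylor series modulo $\eta_1^2,\dots,\eta_h^2$ and put $t=\sum_l\eta_lr_l$. Then

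$$e^t=\prod_l(1+\eta_lr_l),\qquad \frac{t^h}{h!}=\prod_l\eta_lr_l,\qquad t^{h+1}=0.$$

So (16) reads $\hat N=e^tD$. Let $D_0$ be the value of $D$ at $\xi=0$. Then (18) gives

$$A(t)\hat N-B(t)D=D_0\,r_1\cdots r_h\,\eta_1\cdots\eta_h. \tag{19}$$

The coefficients of $A(t)$ and $B(t)$ lie in $W_s$. Those of $\hat N$ and $D$ lie in $U$. Hence $D_0r_1\cdots r_h\in UW_s$ for every monomial of degree $h$. The function $D_0$ has no zero on $I'$ and $s<n/2$. So

$$\binom nh(m-1)^h\ \le\ \dim U\cdot\dim W_s\ \le\ \dim U\cdot(s+1)\binom ns(m-1)^s. \tag{20}$$

This and (17) give (9).

Now take $s=\lfloor n/5\rfloor$. Then $(m-1)^{s+1}\ge(m/2)^{n/5}$. Stirling's formula gives $\binom n{2s+1}/\binom ns=2^{(\sigma+o(1))n}$. Here $\sigma>0.249$ is the difference between the binary entropies of $2/5$ and $1/5$. The remaining divisor in (9) grows polynomially in $n$ for fixed $\nu$. So $M\ge m^{n/5}$ for large $n$ because $\sigma>1/5$. Q.E.D.

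**Theorem 3:** A positive $Q$ of degree $2k$ yields the $k+1$ sets in (a) and the $2k+1$ paired sets in (b).

**Proof:** One rule suffices if $k=0$. So let $k\ge1$. We first derive (11).

Put $v(\theta)=(1,\theta,\dots,\theta^k)^T$. Consider the real positive semidefinite matrices $S$ with $v^TSv=Q$. They form a compact set because $\operatorname{tr}(S\int_0^1vv^Td\theta)$ is fixed and the integral is positive definite. The set contains a positive definite matrix because $Q-\epsilon v^Tv$ is positive for small $\epsilon>0$ and so is a sum of squares.

Let $S$ maximize $\log\det S$ on this set. The constraints fix the antidiagonal sums of $S$. So the Lagrange condition makes $S^{-1}$ a Hankel matrix $(y_{j+l})_{j,l=0}^k$.

Define a linear functional by $\mathcal L(\theta^j)=y_j$ for $j\le2k$ and $\mathcal L(\theta^{2k+1})=0$. Then $\mathcal L(fg)$ is an inner product on $\mathcal P_k$ with reproducing kernel $v(x)^TSv(y)$. Let $A$ be the monic polynomial of degree $k+1$ with $\mathcal L(Af)=0$ for all $f\in\mathcal P_k$. Let $B$ be the monic orthogonal polynomial of degree $k$ divided by its squared norm. The Christoffel–Darboux formula [12] states that

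$$v(x)^TSv(y)=\frac{A(x)B(y)-A(y)B(x)}{x-y}. \tag{21}$$

So $Q=A'B-AB'$.

Put $E=A-\mathrm i\tau B$ with $\tau>0$ and let $E(z)=0$. A real $z$ would give $A(z)=B(z)=0$ and hence $Q(z)=0$. So $z$ is not real. Then (21) gives

$$0<v(z)^TSv(\bar z)=\frac{\tau|B(z)|^2}{\operatorname{Im}z}. \tag{22}$$

Hence $\operatorname{Im}z>0$ and $B(z)\ne0$. A multiple root of $E$ is a root of $Q$ with $\mathrm i\tau=A(z)/B(z)$. This can occur for only finitely many $\tau$. Choose any other $\tau>0$. Then $E$ has distinct roots $z_j=\mu_j+\mathrm id_j$ for $0\le j\le k$. For real $\theta$ we have $|E|^2=q_0\cdots q_k$ and

$$\sum_j\frac{d_j}{q_j}=\operatorname{Im}\frac{E'}{E}=\frac{\tau(A'B-AB')}{|E|^2}.$$

This proves (11).

(a) Give the Cauchy set $d_j^2/q_j$ the weight $1/d_j$. Then (11) is the SAM denominator. Partial fractions give real affine functions $c_j$ with $\tau P/(q_0\cdots q_k)=\sum_jd_jc_j/q_j$. The SAM with these centroids equals $P/Q$.

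(b) Choose a small $g\in\mathcal P_2$ outside the $k$ planes $\operatorname{span}\{q_0,q_j\}$ for $j\ge1$. Put $q_\pm=q_0/2\pm g$. These are positive quadratics of degree two. So each $1/q_\pm$ is a positive multiple of a Cauchy set. Also $q_+,q_-,q_j$ are linearly independent for each $j\ge1$. Multiply (11) by $q_0/(q_+q_-)$ and use $q_0=q_++q_-$:

$$\frac{d_0}{q_+q_-}+\sum_{j=1}^k\left(\frac{d_j}{q_+q_j}+\frac{d_j}{q_-q_j}\right)=\frac{\tau Q}{q_+q_-q_1\cdots q_k}. \tag{23}$$

The $2k+1$ terms on the left are our weighted if-part sets.

Multiplying these terms by $q_+q_-$ gives positive multiples of $1$, $q_-/q_j$, and $q_+/q_j$. A real linear relation among them has no pole at $z_j$. So $q_j$ divides the corresponding combination of $q_+$ and $q_-$. Independence forces both coefficients to vanish. The coefficient of 1 then vanishes too. Hence the terms form a basis of $\mathcal P_{2k}/(q_+q_-q_1\cdots q_k)$. Expand $\tau P/(q_+q_-q_1\cdots q_k)$ in this basis and use the coefficients as centroids. Q.E.D.

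**Corollary 3.1:** Cauchy posteriors have representations with $k+1$ and $2k+1$ rules. These counts are optimal under the stated conditions.

**Proof:** Write $G_i=P_i/Q_i$ with

$$Q_i=\sum_j\omega_{ij}\prod_{l\ne j}q_{il},\qquad P_i=\sum_j\omega_{ij}c_{ij}\prod_{l\ne j}q_{il},\qquad \omega_{ij}=w_{ij}d_{ij}^2. \tag{24}$$

Apply Theorem 3 to $Q=\prod_iQ_i$ and $P=\prod_iP_i/Z(c)$. This gives both representations.

Suppose that the sets within each factor are distinct. Then for each $i$ the polynomials $\prod_{l\ne j}q_{il}$ have no common complex root. So $P_i(\zeta)$ is a nonzero linear form in $c$ at each root $\zeta$ of $Q$. Hence $P/Q$ is in lowest terms for almost every $c$. An $M$-rule Cauchy SAM with affine centroids has a polynomial denominator of degree $2M-2$. So $M\ge k+1$.

Now let $n\ge3$ and all $m_i\ge2$. Proposition 1 gives $R\le2k+1$. The remark after Lemma 1 reduces the last claim to finding one choice of sets with equality.

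Start with three two-rule factors and give each other factor one rule. The rank is the dimension of the span of eight products of quadratics. The pairs $\{1,\theta^2\}$, $\{\theta,1+\theta^2\}$, and $\{\theta,1-\theta^2\}$ give products that span $\mathcal P_6$. So some $7\times7$ minor is a nonzero polynomial in the coefficients of the six quadratics. It is nonzero for some positive quadratics of degree two because these form an open set. This gives rank 7.

Add the remaining rules one at a time. Take nonproportional products $f_1,f_2$ of sets from the other factors. Choose the new node $z$ distinct from the old nodes and with $f_1(z)/f_2(z)$ not real. Then every nontrivial real combination of $f_1/q$ and $f_2/q$ has a pole at $z$. No old product has that pole. So each new rule raises the rank by at least two. Q.E.D.

**Corollary 3.2:** A positive analytic shape gives linear growth if it is rational and exponential growth otherwise.

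**Proof:** Suppose that $a=A/B$. We can take $A$ and $B$ positive on $\mathbb R$. The polynomials $T_j$ in the proof of Theorem 1(a) are then positive and have degree $\delta$. So each posterior is $P/Q$ with $Q>0$ and $\deg P\le\deg Q=n\delta$. Apply Theorem 3(a). An analytic shape that is not rational is not piecewise rational by the identity theorem. Apply Theorems 1(c) and 2 in that case. Q.E.D.

**Theorem 4:** (a) Single Cauchy sets with constant centroids cannot represent the posterior of (1). (b) Paired sets with nonnegative constant centroids can require exponentially many rules.

**Proof of (a):** Let $P/Q$ be either function in (1). Choose $0<c_1<\inf_{\mathbb R}P/Q$ and $c_2>\sup_{\mathbb R}P/Q$. Then $u=P-c_1Q$ and $v=c_2Q-P$ are positive quadratics of degree two and

$$\frac PQ=\frac{c_1/u+c_2/v}{1/u+1/v}.$$

This is a two-rule Cauchy SAM.

Direct expansion gives

$$HG=1+5(f_1+f_2),\qquad f_1=\frac1{1+(\theta-1)^2},\qquad f_2=\frac1{1+(\theta+1)^2}. \tag{25}$$

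The centroids can absorb the normalizing constant. So suppose that $HG=N/D$ with $D=\sum_j\omega_j/q_j$, $N=\sum_j\omega_jc_j/q_j$, and $\omega_j>0$. Merge any equal sets. The identity extends from $\mathcal D$ to the complex plane. Comparing residues shows that $HG$ takes the finite real value $c_j$ at each node $z_j$. So no node equals $\pm1+\mathrm i$.

Now $\operatorname{Im}f_1(z_j)$ has the sign of $1-\mu_j$ and $\operatorname{Im}f_2(z_j)$ has the sign of $-1-\mu_j$. Their sum is zero. This forces $-1<\mu_j<1$ and hence $\operatorname{Im}f_1(z_j)>0$ for every $j$.

The function $N=HGD$ has no pole at $1\pm\mathrm i$. So $D$ vanishes there. Thus $f_1D$ has poles only at the points $z_j$ and $\bar z_j$. It decays like $\theta^{-4}$ and so its residues sum to zero:

$$\sum_j\frac{\omega_j}{d_j}\operatorname{Im}f_1(z_j)=0. \tag{26}$$

But every term is positive. This is a contradiction.

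**Proof of (b):** Let $G_1$ be the common factor. Choose subintervals $I_1,I_2\subset\mathcal D$ of equal length $\ell$ with $\min_{I_1}G_1\ge\rho\max_{I_2}G_1$ for some $\rho>1$. The $M$ rules have at most $2M$ locations. So there are points $\theta_1\in I_1$ and $\theta_2\in I_2$ at distance at least $\ell/(8M)$ from all of them.

Put $L=1+8M|\mathcal D|/\ell$. The triangle inequality gives $L^{-1}\le|\theta_1-z|/|\theta_2-z|\le L$ for each node $z$. So each if-part changes by a factor of at most $L^4$ between the two points. The same holds for the SAM's numerator and denominator because all their coefficients are nonnegative. Hence

$$\rho^n\le\frac{F_c(\theta_1)}{F_c(\theta_2)}\le L^8.$$

So $M\ge\ell(\rho^{n/8}-1)/(8|\mathcal D|)$. Q.E.D.
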